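# Active classification with a finite vocabulary of queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An annotator who holds a real-valued function $f$ can be asked for the sign of $f(x)$, or whether $f(x)\ge f(y)$. Kane, Lovett, Moran and Zhang showed that these two questions reveal the labels of $n$ points with $O(\log n)$ queries for half-planes, but need $\Omega(n)$ queries for half spaces in $\mathbb R^3$. We ask whether some other finite list of questions about the values of $f$ can do better.

For half spaces, none can. Every finite list of questions, with any number of arguments and any finite sets of answers, needs $\Omega(n)$ queries in $\mathbb R^3$. The questions need not be algebraic, or even measurable. On curves, however, there are better questions than comparison. One oscillating question about pairs learns univariate polynomial thresholds of degree $r$ with $\mathrm{poly}(r)\log n$ queries, although every finite list of semialgebraic questions fails already for cubics. We also determine exactly which classes of polynomial threshold functions can be learned with logarithmically many queries from a finite list of Borel questions.

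## 1 Introduction

Binary search labels $n$ points on a line with $O(\log n)$ label queries. In the plane, a learner may have to query every point [Das04]. Kane, Lovett, Moran and Zhang [KLMZ17] recovered the logarithmic bound in the plane by letting the learner ask which of two examples is more positive. They also showed that in $\mathbb R^3$ this question no longer helps in the worst case.

Many other questions suggest themselves. We could ask for a rating from 1 to 10, or whether $x$ is twice as good as $y$, or whether the score of $x$ is closer to that of $y$ than to that of $z$. Instead of testing such candidates one at a time, we ask about all of them:

> *Is there a better question than comparison?*

### 1.1 Active learning with a finite vocabulary

The target concept is $\mathrm{sign}(f)$, where $f$ belongs to a known class $\mathcal F$ of real-valued functions. A *question* of arity $t$ is any map $Q$ from $\mathbb R^t$ to a finite set, and a *vocabulary* is a finite set of questions. In a *query*, the learner picks a question $Q$ and sample points $x_1,\dots,x_t$, and receives
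$$Q\bigl(f(x_1),\dots,f(x_t)\bigr).$$
As with labels and comparisons, the annotator consults only her own scores. She does not need to know the features by which the learner represents the examples.

#### 1.1.1 Example: cubic polynomials

Let $R$ be large, let $x_j=R^j$, and let $f_i(x)=x(x-x_i/2)(x-2x_i)$. The only negative sample point under $f_i$ is $x_i$. At the other points,
$$\log_R f_i(x_j)\approx\begin{cases}j+2i&j<i,\\ 3j&j>i.\end{cases}$$
These values increase with $j$ whatever $i$ is, so comparisons that avoid $x_i$ say nothing about $i$.

The ratio of consecutive values is about $R$ to the left of $x_i$ and about $R^3$ to its right. No fixed threshold separates these two ratios for all $R$. However, $\log\log R^3-\log\log R=\log 3$ does not depend on $R$. If the annotator reports the double logarithm of the ratio, rounded and reduced modulo a constant, then the learner, who knows $R$, can run a binary search.

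**Paper organization.** The rest of this section states the results and discusses related work. Section 2 collects definitions and tools. Section 3 proves the upper bounds and Section 4 the lower bounds.

### 1.2 Results

We use the *inference dimension* of [KLMZ17]. For a fixed vocabulary, $O(\log n)$ queries suffice when it is finite, and $\Omega(n)$ are needed when it is infinite.

#### 1.2.1 Half spaces

Our main result is that no question, however contrived, overcomes the barrier in dimension three.

**Theorem 1.1** (Theorem 4.1, informal version). *For every vocabulary of arity at most $t$ and every $n$, there are $n$ points in $\mathbb Z^3$ on which learning a half space requires $\Omega(n/t)$ queries.*

The constant is absolute. Thus the vocabulary may depend on $n$, and it may have arbitrarily many questions and answers. Finiteness is essential: a single question about pairs whose answer is an unbounded integer gives inference dimension $O(d)$ in $\mathbb R^d$ (Section 3.1).

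#### 1.2.2 Curves

The example above extends to all degrees and all samples.

**Theorem 1.2** (Theorems 3.1 and 4.8, informal version). *For every $r$ there is one question of arity two, with $O(r^4)$ possible answers, that reveals the signs of a univariate polynomial of degree at most $r$ on any $n$ points using $O(r^8\log n)$ queries in expectation. For $r\ge3$, every semialgebraic vocabulary needs $\Omega(n)$ queries.*

A question of the same form handles half spaces on any compact analytic arc, in any dimension (Corollary 3.2).

#### 1.2.3 Polynomial threshold functions

Between curves and three-dimensional data, both behaviors occur. For polynomials we obtain a complete classification.

**Theorem 1.3.** *Let $d,r\ge1$. The polynomials of degree at most $r$ on $\mathbb R^d$ have finite inference dimension for some Borel vocabulary if and only if $d=1$ or $(d,r)=(2,1)$. In these cases, questions of arity two suffice.*

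The case $d=1$ is Theorem 3.1, and the case $(2,1)$ is the planar result of [KLMZ17]. Every other class contains either the linear forms in three variables (Theorem 4.1) or the quadratic forms in two variables (Theorem 4.6).

**Sketch of the main lower bound.** The matrix with entries $\lambda_j(R^{i-j}+R^{j-i}-3)$, where $\lambda_j>0$, has rank at most three and is negative exactly on its diagonal. Its rows are the value vectors of half spaces that each cut off one point. A vocabulary colors value vectors by their answers, and we want all rows to get the same color.

Off the diagonal, the logarithms of the entries are close to $\log\lambda_j+|i-j|\log R$. Gallai's theorem finds a monochromatic copy of this idealized pattern. The difficulty is that an arbitrary question can detect the error in the approximation, however small it is. We therefore apply Gallai's theorem to *boxes* of value vectors, chosen so that colors are evenly spread inside them. We then draw the sample at random, and show that each box contains a true value vector of the desired color.

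### 1.3 Related work

The closest work is [KLMZ17]. It introduces the inference dimension and queries determined by $t$ values of $f$, and proves the case of Theorem 1.1 with labels and comparisons. We keep its idea of embedding singletons as half spaces at exponentially different scales. It suggests triplet queries, and labels of sums and differences of a few sample points, for further study. Hopkins, Kane and Lovett [HKL20] remark that simple generalizations of comparisons seem to fail. Theorem 1.1 proves this for every finite family of questions about scores, which includes labels of fixed linear combinations of sample points.

The general algorithms for half spaces use queries that depend on the coordinates of the sample. Examples are reweighted comparisons [KLM18], membership queries [HKLM20] and region queries [KMT24]. Our lower bound does not apply to these, nor to the coordinate-dependent "gadgets" proposed in [KLM18]. For univariate polynomials, Ben-Eliezer, Hopkins, Yang and Yu [BHYY22] obtain logarithmic query complexity from the signs of all derivatives. Theorem 1.2 uses only values at sample points.

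Ramsey arguments for query lower bounds go back to Yao [Yao81]. Moran, Snir and Manber [MSM85] use one to replace arbitrary bounded-arity queries by comparisons in order-invariant problems. That reduction is unavailable here, because the values of $f$ satisfy linear relations. Indeed, Theorem 1.2 shows that its conclusion is false in our setting. Gallai's theorem was used for communication lower bounds in [CFL83]. Our selection of a good scale, and the oscillatory estimate in Section 4.2, follow a method of Bourgain [Bou86]. Coloring by a rounded logarithm to separate a number from its multiples is a standard device in Ramsey theory.

### 1.4 Discussion and suggested future research

**Surfaces.** Which two-dimensional data sets admit a good vocabulary? The plane does, and the cone over a conic does not. We do not know the answer for the sphere.

**Measurability.** Theorem 4.1 holds for all vocabularies, but our proof for quadratic forms uses the Borel assumption. We do not know whether it can be removed.

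**Precision.** Our hard samples have enormous coordinates. Some growth is unavoidable, since comparisons work under bounded bit complexity [KLMZ17]. It remains open how slowly the inference dimension of a fixed vocabulary can grow with the bit complexity.

## 2 Preliminaries

**Basic definitions.** Logarithms are natural, and $[n]=\{1,\dots,n\}$. The label of $x$ is $+1$ if $f(x)\ge0$ and $-1$ otherwise. Every vocabulary is assumed to contain the label question.

Write $S\Rightarrow_f x$ if every $g\in\mathcal F$ that agrees with $f$ on all queries about points of $S$ gives $x$ the same label as $f$ does. The *inference dimension* is the least $k$ such that, for every $f\in\mathcal F$ and every set $S$ of $k$ points, some $x\in S$ satisfies $S\setminus\{x\}\Rightarrow_f x$.

**Theorem 2.1** ([KLMZ17, Theorem 3.2]). *Suppose that the inference dimension is at most $k$, and that $q(m)$ queries suffice to determine all answers on any $m$ points. Then the labels of any $n$ points can be revealed with $O(q(4k)\log n)$ queries in expectation.*

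**Stars.** A *star* of size $n$ consists of points $x_1,\dots,x_n$ and functions $f_1,\dots,f_n\in\mathcal F$ such that:

- $f_i(x_i)<0\le f_i(x_j)$ for all $i\ne j$;
- each query about these points gets the same answer from all $f_i$ for which $x_i$ does not occur in the query.

The next lemma is the lower-bound argument of [KLMZ17].

**Lemma 2.2.** *Suppose that a vocabulary of arity at most $t$ has a star of size $n+1$. Then its inference dimension exceeds $n$. Moreover, any algorithm that labels $x_1,\dots,x_n$ correctly with probability at least $2/3$ makes at least $n/(3t)$ queries in the worst case.*

*Proof.* For $i\le n$, the functions $f_{n+1}$ and $f_i$ label $x_i$ differently, but agree on all queries about $\{x_1,\dots,x_n\}\setminus\{x_i\}$. This proves the first statement.

Run an algorithm with at most $q$ queries on $f_{n+1}$. Some $x_i$ occurs in a query with probability at most $tq/n$. On $f_i$, the algorithm therefore outputs the all-positive labeling with probability at least $2/3-tq/n$. This must be at most $1/3$. ∎

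**Two classical tools.**

**Theorem 2.3** (Gallai; see [GRS90]). *For every finite $P\subset\mathbb Z^n$ and every $K$ there is $N$ such that every $K$-coloring of $[N]^n$ has a monochromatic subset $z+mP$, with $z\in\mathbb Z^n$ and $m$ a positive integer.*

Our patterns $P$ have at least two points, and each coordinate vanishes at some point of $P$. Hence $m\le N$ and $z\in[N]^n$.

**Lemma 2.4** (van der Corput; see [Ste93]). *If $\varphi$ is smooth and real on an interval, $\varphi'$ is monotone, and $|\varphi'|\ge\lambda$, then the integral of $e^{\mathrm i\varphi}$ over the interval has absolute value at most $4/\lambda$.*

## 3 Upper bounds

Let $r\ge1$ be an integer. A linear space $\mathcal F$ of functions on an interval has *order $r$* if $\dim\mathcal F\le r+1$ and every nonzero $f\in\mathcal F$ factors as $f=P_fU_f$, where $P_f$ is a real polynomial of degree at most $r$ and $1\le U_f\le e^r$. The polynomials of degree at most $r$ on $\mathbb R$ have order $r$.

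Put $T=200r^3$ and $\varepsilon=1/(2r+2)$.

> **The question $Q_r(a,b)$.** Report whether each of $a,b$ is negative, zero or positive. If both are nonzero, let $\lambda=\log|a/b|$, and also report:
> 1. "small" and $\lfloor\lambda/\varepsilon\rfloor$, if $|\lambda|\le T$;
> 2. "large" and $\lfloor4r\log|\lambda|\rfloor\bmod 4r^2$, if $|\lambda|>T$.

**Theorem 3.1.** *With the question $Q_r$, every space of order $r$ has inference dimension at most $8r^2(r+1)^2+r+1$.*

The question has $O(r^4)$ answers. Theorem 2.1 with $q(m)=O(m^2)$ gives the bound $O(r^8\log n)$.

**Corollary 3.2.** *Let $\mathcal F$ be a finite-dimensional space of real-analytic functions on a compact interval $J$. Then $\mathcal F$ has finite inference dimension with $Q_r$ for some $r$.*

*Proof.* Extend a basis holomorphically to a neighborhood of $J$, and fix a norm on $\mathcal F$. For $f_0$ of norm one, choose a rectangle around $J$, symmetric about the real axis, with no zero of $f_0$ on its boundary. For $f$ near $f_0$, let $P_f$ be the monic polynomial whose roots are the zeros of $f$ inside the rectangle.

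The polynomial $P_f$ is real. By the argument principle it has constant degree and depends continuously on $f$. The function $f/P_f$ has no zeros on $J$, and by Cauchy's formula it depends continuously on $f$, uniformly on $J$. Compactness of the unit sphere now gives uniform bounds on $\deg P_f$ and on $\max_J|f/P_f|/\min_J|f/P_f|$. After rescaling $P_f$, we see that $\mathcal F$ has finite order. ∎

The proof of Theorem 3.1 uses the "small" answers when many values of $f$ are comparable, and the "large" answers otherwise.

### 3.1 Comparable values

**Lemma 3.3.** *Let $\dim\mathcal F\le r+1$, and let $f\in\mathcal F$ be nonzero at every point of a set $S$ of size $r+2$. Then some $x\in S$ has the following property. If $g\in\mathcal F$, and the ratios $g(y)/f(y)$ for $y\in S\setminus\{x\}$ are positive and within a factor $e^\varepsilon$ of each other, then $g(x)/f(x)>0$.*

*Proof.* The $r+2$ functionals $h\mapsto h(y)/f(y)$ on $\mathcal F$ are linearly dependent. Let $x$ have a coefficient of largest absolute value in a dependence. Then for all $h\in\mathcal F$,
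$$\frac{h(x)}{f(x)}=\sum_{y\ne x}\alpha_y\frac{h(y)}{f(y)},\qquad|\alpha_y|\le1.$$
Taking $h=f$ gives $\sum\alpha_y=1$. If $\mu$ is the least of the ratios $g(y)/f(y)$, then $g(x)/f(x)\ge\mu\bigl(1-(r+1)(e^\varepsilon-1)\bigr)>0$. ∎

Similarly, among $r+2$ zeros of $f$ there is one at which the value is forced by the vanishing at the others. Neither argument uses that the domain is an interval. So if $\lfloor\lambda/\varepsilon\rfloor$ were reported for *all* $\lambda$, every space of dimension $r+1$ would have inference dimension at most $2r+3$. This is the unbounded question mentioned after Theorem 1.1.

### 3.2 Separated values

*Proof of Theorem 3.1.* Let $S$ have the stated size. The case $f=0$ was just treated. Otherwise, discard the at most $r$ zeros of $f$, and sort the remaining points by $|f|$.

If $\log|f|$ varies by at most $T$ on some $r+2$ consecutive points, then the "small" answers and Lemma 3.3 infer one of them. Otherwise, taking every $(r+1)$-st point gives $8r^2(r+1)+1$ points whose values of $\log|f|$ differ pairwise by more than $T$. In particular, $P_f$ is not constant.

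**Finding a rapidly growing sequence.** For each of these points $x$, let $z\in\mathbb C$ be a nearest root of $P_f$, and put $\rho(x)=|x-z|$. Let $a\in[r]$ count the roots $z'$ with $|z'-z|\le\rho(x)$, with multiplicity. The *type* of $x$ consists of $z$, $a$, and whether $x\ge\operatorname{Re}z$. There are at most $2r^2$ types, so some $4r+5$ points $y_1,\dots,y_{4r+5}$ share a type. Order them by increasing $|f|$, and write $\rho_j=\rho(y_j)$ and $\gamma_j=\log(\rho_{j+1}/\rho_j)$.

Since $z$ is a nearest root, each distance $|y_j-z'|$ is within a factor $2$ of $\max(\rho_j,|z'-z|)$. The roots counted by $a$ are the same for all $j$. Including the factor $U_f$, we get
$$\Bigl|\log\bigl|f(y_{j+1})/f(y_j)\bigr|-a\gamma_j\Bigr|\le2r\log2+r\le3r.\tag{1}$$
Hence $\gamma_j\ge(T-3r)/r\ge197r^2$.

**Inferring the middle point.** Let $x=y_{2r+3}$, and let $g\in\mathcal F$ agree with $f$ on all queries about $S\setminus\{x\}$. Then $g\neq0$. Call $j$ *clean* if $P_g$ has no root whose distance from $z$ lies in $[\rho_j/2,\,2\rho_{j+1}]$. A root spoils at most two indices, so there are clean indices $j_1\le2r+1$ and $j_2\ge2r+4$.

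For $j\in\{j_1,j_2\}$, let $b_j$ count the roots of $P_g$ at distance less than $\rho_j/2$ from $z$. As in (1),
$$\Bigl|\log\bigl|g(y_{j+1})/g(y_j)\bigr|-b_j\gamma_j\Bigr|\le3r.\tag{2}$$

We claim that $b_j=a$. Let $\lambda_f$ and $\lambda_g$ be the logarithms in (1) and (2). The query on $(y_{j+1},y_j)$ avoids $x$, and its answer is "large". So $b_j\ne0$. By (1) and (2), $\log\lambda_f-\log\lambda_g$ is within $1/(32r)$ of $\log(a/b_j)$. If $b_j\ne a$, then $1/r\le|\log(a/b_j)|\le\log r$. The integers $\lfloor4r\log\lambda_f\rfloor$ and $\lfloor4r\log\lambda_g\rfloor$ would then differ by at least $1$ and at most $4r\log r+2<4r^2$, so the answers would differ. This proves the claim.

Thus $b_{j_1}=b_{j_2}$, and $P_g$ has no root whose distance from $z$ lies in $[\rho_{2r+2},\rho_{2r+3}]$. Neither has $P_f$, because all the $y_j$ have the same type. The segment from $y_{2r+2}$ to $x$ lies on one side of $\operatorname{Re}z$, so all its points have distance from $z$ in that range. Both $f$ and $g$ therefore have constant sign on the segment. Their signs agree at $y_{2r+2}$, and hence at $x$. ∎

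## 4 Lower bounds

### 4.1 Half spaces in $\mathbb R^3$

**Theorem 4.1.** *For every vocabulary and every $n\geq2$, there is a star of size $n$ consisting of points of $\mathbb Z^3$ and linear forms with integer coefficients.*

By Lemma 2.2, this gives Theorem 1.1. It also has the following consequence.

**Corollary 4.2.** *Let $\mathcal F$ be a linear space of $C^1$ functions on an open subset of $\mathbb R^d$. Suppose that it contains the constants, and three functions whose gradients at some point are independent. Then, for every vocabulary of arity at most $t$, learning $\mathcal F$ with error $\epsilon$ and confidence $2/3$ requires $\Omega(1/(t\epsilon))$ queries on some realizable distribution.*

*Proof.* After we subtract constants, the three functions map onto a neighborhood of $0\in\mathbb R^3$. Shrinking the points of a star and enlarging its forms by the same factor preserves all values. So $\mathcal F$ has stars of every size. Apply Lemma 2.2 with the uniform distribution on $n=\lceil1/\epsilon\rceil-1$ points, where error at most $\epsilon$ means that all labels are correct. ∎

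Color a vector $v\in\mathbb Z_{\ge0}^n$ by the list of answers to all queries on $n$ points whose values are $v_1,\dots,v_n$. This is a finite coloring, so Theorem 4.1 follows from the next lemma.

**Lemma 4.3.** *For every $K$-coloring of $\mathbb Z_{\ge0}^n$, there are points $x_1,\dots,x_n\in\mathbb Z^3$, integer linear forms $f_1,\dots,f_n$, and vectors $v^1,\dots,v^n$ of the same color, such that $f_i(x_i)<0$ and $f_i(x_j)=v^i_j$ for all $j\ne i$.*

*Proof.* Put $\delta=1/(8nK^2)$. Choose an integer $B\ge1/\delta$ such that $W=B!$ satisfies $2nB/W\le\delta$. Let $N$ be given by Theorem 2.3 for $K$ colors and the pattern
$$P=\bigl\{(|i-j|)_{j\in[n]}:i\in[n]\bigr\}.$$

For $L\ge2g$ and $0\le\sigma,\tau<W^g$, define the *$g$-cell*
$$C_g(L,\sigma,\tau)=\bigl\{v\in\mathbb Z:\ \sigma W^{L-g}\le v<(\sigma+1)W^{L-g},\ \ v\equiv\tau\!\!\pmod{W^g}\bigr\}.$$
It consists of the $L$-digit numbers in base $W$ with prescribed first $g$ and last $g$ digits. For vectors $L,\sigma,\tau$ of length $n$, the same notation denotes the product of the $n$ cells, which we call a *$g$-box of shape $L$*.

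Put $g'=7nNg$. If all $L_j\ge2g'$, then a $g$-box is partitioned into $g'$-boxes of equal size. Its *irregularity* is the sum, over all colors, of the variance of the density of that color in a uniformly random $g'$-box inside it.

**Claim 4.4.** *There are $g\ge1$, an integer $\Delta\in[3g,3Ng]$, vectors $L,\sigma,\tau$ with all $L_j\ge2g'$, and a color $\alpha$, such that every box*
$$C^i=C_g\bigl((L_j+\Delta|i-j|)_{j\in[n]},\,\sigma,\,\tau\bigr),\qquad i\in[n],$$
*has irregularity at most $\delta$ and contains $\alpha$ with density at least $1/K$.*

*Proof.* Let $U=\lceil2N^n/\delta\rceil$, and let $g_u=(7nN)^u$ for $0\le u\le U$. Let $E_u(L)\in[0,1]$ be the average, over the $g_u$-boxes of shape $L$, of the sum of the squared densities of the colors. Then $E_{u+1}(L)-E_u(L)$ is the average irregularity of these boxes.

Draw $L$ uniformly from $\{2g_U,\dots,2g_U+H\}^n$. By telescoping, $\mathbb E[E_{u+1}(L)-E_u(L)]\le1/U$ for some $u<U$. Set $g=g_u$. If $H$ is large enough, then for each $z\in[N]^n$ the distributions of $L$ and $L+3gz$ are within total variation distance $1/U$.

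Now also draw $\sigma$ and $\tau$ uniformly. The expected total irregularity of the $N^n$ boxes $C_g(L+3gz,\sigma,\tau)$ is at most $2N^n/U\le\delta$. Fix $L,\sigma,\tau$ for which the total is at most $\delta$.

Color each $z\in[N]^n$ by a most frequent color in its box, and take a monochromatic set $z_0+mP$. Put $\Delta=3gm$ and replace $L$ by $L+3gz_0$. ∎

**The random sample.** Put $h=n\Delta$. For each $j$, choose independently and uniformly:

- $p_j$ and $s_j$ among the multiples of $W^h$ in $[\sigma_jW^{L_j-g},(\sigma_j+1)W^{L_j-g})$;
- $q_j$ among the integers in $[W^{L_j},2W^{L_j})$ that are congruent to $\tau_j$ modulo $W^g$.

Let $x_j=(W^{-\Delta j}p_j,\ q_j,\ W^{-\Delta(n-j)}s_j)\in\mathbb Z^3$. For $i\in[n]$ and $b\in[B]$, let $f_{i,b}$ be the form with coefficients $(W^{\Delta i},\ 1-bW^g,\ W^{\Delta(n-i)})$. Then
$$f_{i,b}(x_j)=W^{\Delta(i-j)}p_j+W^{\Delta(j-i)}s_j-(bW^g-1)q_j.\tag{3}$$
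Since $p_i,s_i<W^{L_i}\le q_i$, we always have $f_{i,b}(x_i)<0$.

Fix $i$. We define random vectors $V_1,\dots,V_B$. For $j\ne i$, let $I_j$ be the interval in the definition of the $j$-th cell of $C^i$. Let $V_{b,j}$ be the integer in $I_j$ that is congruent to $f_{i,b}(x_j)$ modulo the length $|I_j|$. For $j=i$, let the $V_{b,i}$ be independent uniform elements of the $i$-th cell. The variables belonging to different coordinates $j$ are independent.

**Claim 4.5.** *The following hold.*

1. *Each $V_b$ is uniform on $C^i$.*
2. *With probability at least $1-\delta$, we have $V_{b,j}=f_{i,b}(x_j)$ for all $b$ and all $j\ne i$.*
3. *If $G:C^i\to[-1,1]$ has mean zero on every $g'$-box, then $|\mathbb E\,G(V_b)G(V_{b'})|\le\delta$ for $b\ne b'$.*

*Proof.* Consider a coordinate $j<i$, and condition on $s_j$. For $j>i$, exchange the roles of $p_j$ and $s_j$. Drop the index $j$, and put $e=\Delta|i-j|$. Then $|I|=W^{L+e-g}$, and
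$$e\ge3g,\qquad h-e\ge g,\qquad g+e+h+1\le g'\le L/2.$$

(1) The number $W^ep$ is uniform among the multiples of $W^{e+h}$ in $I$. So, given $q$, the number $V_b$ is uniform among the elements of $I$ with
$$V_b\equiv W^{-e}s+(1-bW^g)q\pmod{W^{e+h}}.\tag{4}$$
Here $W^g$ divides $W^{-e}s$, and $1-bW^g$ is invertible modulo $W^{e+h}$. As a function of $q$, the right side of (4) therefore permutes the residues that are congruent to $\tau$ modulo $W^g$. Hence $V_b$ is uniform on its cell. Moreover, given $V_b$, the number $q$ is uniform on one residue class modulo $W^{e+h}$ in $[W^L,2W^L)$.

(2) By (3), $0<W^ep-f_{i,b}(x_j)\le2BW^{g+L}$ for every $b$. So all these values lie in $I$ unless $W^ep$ is less than $2BW^{g+L}$ from the left end of $I$. This has probability at most $2BW^{2g-e}\le2B/W$. Take a union bound over $j$.

(3) We have $V_{b'}\equiv V_b+(b-b')W^gq$ modulo $|I|$. View $I$ as a cycle. Given $V_b$, the number $V_{b'}$ is uniform on the intersection of an arc of length $|b-b'|W^{g+L}\le|I|$ with one residue class modulo $|b-b'|W^{g+e+h}$. This modulus divides $W^{g'}$, because $|b-b'|$ divides $W=B!$.

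The intersection is therefore a union of whole $g'$-cells, together with pieces of at most two intervals of length $W^{L+e-g'}$ at the ends of the arc. These pieces have probability at most $2W^{e-g'-g}\le2/W$.

Return to all $n$ coordinates, still conditioning on $V_b$. With probability at least $1-2n/W\ge1-\delta$, no coordinate of $V_{b'}$ falls in an end piece. Given this, $V_{b'}$ is uniform on a union of $g'$-boxes, where $G$ has mean zero. ∎

We can now finish the proof of the lemma. Let $F$ be the indicator of the color $\alpha$ on $C^i$, and let $\mu\ge1/K$ be its mean. Write $F=\mu+F_1+F_2$, where $\mu+F_1$ is obtained by averaging $F$ over each $g'$-box. By Claim 4.4 and parts 1 and 3 of Claim 4.5,
$$\mathbb E\Bigl(\frac1B\sum_bF_1(V_b)\Bigr)^2\le\delta,\qquad\mathbb E\Bigl(\frac1B\sum_bF_2(V_b)\Bigr)^2\le\frac1B+\delta\le2\delta.$$
Thus $\frac1B\sum_bF(V_b)$ has mean $\mu$ and variance at most $6\delta$. By Chebyshev's inequality, the probability that no $V_b$ has color $\alpha$ is at most $6\delta K^2$.

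Add the exceptional event in part 2, and take a union bound over $i$. The total failure probability is at most $7n\delta K^2<1$. Fix a successful outcome. For each $i$, choose $b$ such that $V_b$ has color $\alpha$, and set $f_i=f_{i,b}$ and $v^i=V_b$. ∎

### 4.2 Quadratic forms in the plane

A quadratic form in $(u,v)$ is a linear form in $(u^2,uv,v^2)$. These three coordinates cannot be chosen independently, so Claim 4.5 is not available. We replace it by an oscillatory estimate.

**Theorem 4.6.** *For every Borel vocabulary and every $n\ge2$, the quadratic forms on $\mathbb R^2$ have a star of size $n$.*

For $\kappa\in(0,1)$ and $0<\rho\le1/2$, put $\psi(\rho)=\frac12\log\bigl((1-\rho)(1-\kappa\rho)\bigr)$. Note that $|\psi(\rho)|\le2\rho$.

**Lemma 4.7.** *For all $n,K$ and $\delta>0$, there are $Y\in\mathbb N$ and $\Lambda>0$ with the following property. Let $\chi$ be a Borel $K$-coloring of $\mathbb R^n$, let $I\subseteq[n]$, let $\kappa\in(0,1)$, and let $0<\varepsilon_j\le2^{-Y}e^{-\Lambda}$ for $j\in[n]$. Draw $\xi,\zeta$ independently and uniformly from $[0,\Lambda]^n$. Put $\rho_j=\varepsilon_je^{\zeta_j-\xi_j}$ and*
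$$g_y(j)=\begin{cases}\psi(2^y\rho_j)&j\notin I,\\ y\log2+\psi(2^{-y}\rho_j)&j\in I.\end{cases}$$
*Then, with probability at least $1-\delta$, some integer $y$ with $|y|<Y$ satisfies $\chi(\xi+g_y)=\chi(\xi)$.*

We first derive the theorem from the lemma.

*Proof of Theorem 4.6.* Color $w\in\mathbb R^n$ by the answers to all queries on $n$ points with values $e^{2w_1},\dots,e^{2w_n}$. Call this coloring $\chi$, and let $K$ be its number of colors. Let $\chi_i$ retain only the queries that avoid the $i$-th point, so that it does not depend on $w_i$.

Take $N$ from Theorem 2.3 for $K$ colors and the pattern
$$\bigl\{\bigl((|i-j|)_j,\ (\mathbf 1[j>i])_j\bigr):i\in[n]\bigr\}\subset\mathbb Z^{2n}.$$
Take $Y,\Lambda$ from Lemma 4.7 for $n-1$ coordinates, $K$ colors and $\delta=1/(2nN^{2n+1})$. Put $c=2^Ye^\Lambda$, $R=c^2$ and $\kappa=c^{-2}$.

Draw independent uniform numbers $\xi_{j,a}\in[0,\Lambda]$ for $j\in[n]$ and $a\in[2N]$. For $l,\sigma\in[N]^n$ and $m\in[N]$, define points $x_j=(u_j,v_j)$ by
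$$u_j=R^{l_j-mj}\exp(\xi_{j,\sigma_j}),\qquad v_j=R^{l_j+mj}\exp(\xi_{j,\sigma_j+m}).$$
For $|y|<Y$, define the forms
$$f_{i,y}(u,v)=(\alpha u-c\beta v)(\alpha u-\beta v/c),\qquad\text{where }\alpha=R^{mi},\ \beta=2^yR^{-mi}.$$
The ratio $\beta v_i/(\alpha u_i)$ lies strictly between $1/c$ and $c$, so $f_{i,y}(x_i)<0$.

Define $w^i\in\mathbb R^n$ by
$$w^i_j=(l_j+m|i-j|)\log R+\xi_{j,\,\sigma_j+m\mathbf 1[j>i]}.$$
Factor $(\alpha u_j)^2$ out of $f_{i,y}(x_j)$ when $j<i$, and $(\beta v_j)^2$ when $j>i$. This shows that for $j\ne i$ we have $f_{i,y}(x_j)>0$ and
$$\tfrac12\log f_{i,y}(x_j)=w^i_j+g_y(j).$$
Here $g_y$ is as in Lemma 4.7, with $I=\{j:j>i\}$ and $\varepsilon_j=cR^{-2m|i-j|}\le1/c$. Of the two numbers $\xi_{j,\sigma_j}$ and $\xi_{j,\sigma_j+m}$, the one occurring in $w^i_j$ plays the role of $\xi_j$, and the other plays the role of $\zeta_j$.

For each fixed $(i,l,\sigma,m)$, apply the lemma to the corresponding translate of $\chi_i$. With probability at least $1-\delta$, some $f_{i,y}$ gives the answers $\chi_i(w^i)$ to the queries that avoid $x_i$. There are $nN^{2n+1}$ choices of $(i,l,\sigma,m)$, so we can fix the $\xi_{j,a}$ such that this holds for all of them.

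Finally, color $(l,\sigma)\in[N]^{2n}$ by $\chi\bigl((l_j\log R+\xi_{j,\sigma_j})_j\bigr)$. Theorem 2.3 gives $l,\sigma,m$ with $\chi(w^1)=\dots=\chi(w^n)$. The corresponding points and forms are a star. ∎

*Proof of Lemma 4.7.* Put $z=\zeta-\xi$. The density of $(\xi,z)$ is at most $2^n$ times the uniform density on $[0,\Lambda]^n\times[-\Lambda,\Lambda]^n$. At the cost of this factor, assume that $(\xi,z)$ is uniform there.

View $\xi$ as a point of the torus $(\mathbb R/\Lambda\mathbb Z)^n$, with normalized measure, colored by the restriction of $\chi$ to $[0,\Lambda)^n$. Since $|g_y(j)|\le Y$, wrapping around affects the outcome with probability at most $2nY/\Lambda$.

Let $\pi_y=(Y-|y|)/Y^2$ for $|y|<Y$, and let $\gamma$ be a standard Gaussian vector. For fixed $z$, define two averaging operators on the torus:
$$MF(\xi)=\sum_y\pi_yF(\xi+g_y),\qquad M'F(\xi)=\sum_y\pi_y\,\mathbb E_\gamma F\bigl(\xi+y(\log2)\mathbf 1_I+(\rho_j\gamma_j)_j\bigr).$$
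Their Fourier multipliers at a frequency $\omega$ are
$$m=\sum_y\pi_ye^{\mathrm i\omega\cdot g_y},\qquad m'=e^{-\frac12\sum_j\omega_j^2\rho_j^2}\sum_y\pi_ye^{\mathrm iy(\log2)\,\omega\cdot\mathbf 1_I}.$$
The last sum is a Fejér kernel, so $m'\ge0$.

We claim that if $\Lambda$ is large enough in terms of $n$ and $Y$, then
$$\mathbb E_z|m-m'|^2\le2/Y\qquad\text{for every }\omega.\tag{5}$$
Put $\theta=e^{-\sqrt\Lambda}$. Call a coordinate $j$ *low* if $|\omega_j|\rho_j\le\theta$, and *high* if $|\omega_j|\rho_j\ge1/\theta$. The probability that some coordinate is neither is at most $n/\sqrt\Lambda$. If all coordinates are low, then $|m-m'|=O(n2^Y\theta)$.

If some coordinate is high, then $m'\le e^{-1/(2\theta^2)}$. Consider the event that $j$ is the first high coordinate, and fix the other coordinates of $z$. Then $z_j$ ranges over an interval. Expand $|m|^2$ as a sum over pairs $y,y'$. The diagonal terms sum to $\sum\pi_y^2\le1/Y$. For $y\ne y'$, the derivative of the phase $\omega\cdot(g_y-g_{y'})$ with respect to $z_j$ is
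$$-\frac{\omega_j}2\sum_{\ell\ge1}(1+\kappa^\ell)(a^\ell-b^\ell)\rho_j^\ell,$$
where $(a,b)$ is $(2^y,2^{y'})$ or $(2^{-y},2^{-y'})$. All terms of the series have the same sign. So the derivative is monotone in $z_j$, and its absolute value is at least $2^{-Y}/\theta$. By Lemma 2.4, the integral of this exponential is at most $2^{Y+2}\theta$ in absolute value.

Altogether, $\mathbb E_z|m-m'|^2\le1/Y+o(1)$ as $\Lambda\to\infty$, uniformly in $\omega$, $\kappa$ and the $\varepsilon_j$. This proves (5).

Let $F$ be the indicator of one color, and let $E_z=\{\xi:F(\xi)=1,\ MF(\xi)=0\}$. Since $m'\ge0$, and $m'=1$ at $\omega=0$,
$$|E_z|^2\le\langle\mathbf 1_{E_z},M'\mathbf 1_{E_z}\rangle\le\langle\mathbf 1_{E_z},M'F\rangle=\langle\mathbf 1_{E_z},(M'-M)F\rangle\le|E_z|^{1/2}\,\|(M'-M)F\|_2.$$
By Parseval's identity and (5), $\mathbb E_z|E_z|^3\le2/Y$. Summing over the colors, the failure probability in the lemma is at most
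$$2^n\bigl(K(2/Y)^{1/3}+2nY/\Lambda\bigr).$$
This is less than $\delta$ if we choose first $Y$ and then $\Lambda$ large enough. ∎

### 4.3 Semialgebraic vocabularies

A question is *semialgebraic* if its answer is determined by the signs of finitely many polynomials in its arguments. We show that such questions cannot replace the oscillating question of Section 3.

**Theorem 4.8.** *For every semialgebraic vocabulary and every $n$, the univariate cubics have a star of size $n$.*

*Proof.* Let $E\ge1$ bound the degrees of the polynomials in the vocabulary, and put $C=7E$. Let
$$x_j=R^{C^j},\qquad f_i(x)=R^{C^{n+1}}x(x-x_i/2)(x-2x_i).$$
Then $f_i(x_i)<0$. As $R\to\infty$, we have $f_i(x_j)=(1+o(1))R^{C^{n+1}}x_j\,x_{\max(i,j)}^2$ for $j\ne i$.

Consider two distinct monomials of degree at most $E$ in the values $f_i(x_j)$, $j\ne i$. Let $(e_j)$ be the difference of their exponent vectors, so that $\sum|e_j|\le2E$. Up to $o(1)$, the base-$R$ logarithm of their ratio is
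$$C^{n+1}\sum_je_j+\sum_{j>i}3e_jC^j+\sum_{j<i}e_j(C^j+2C^i).$$
If $\sum e_j\ne0$, the first term determines the sign. Otherwise, let $l$ be the largest index with $e_l\ne0$. If $l>i$, the term $3e_lC^l$ dominates. If $l<i$, the multiples of $C^i$ cancel and $e_lC^l$ dominates.

In each case, which monomial is larger does not depend on $i$. For large $R$, each nonzero polynomial occurring in a query that avoids $x_i$ has the sign of the coefficient of its largest monomial. The answer to the query is therefore the same for all such $i$. ∎
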